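# ARTIFICIAL STIFFNESS IN THE MIXED FINITE ELEMENT METHOD FOR OPTIMAL TORSION DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lowest-order Raviart–Thomas method for the relaxed two-material torsion problem produces a stress and, implicitly, a distribution of the materials. This paper asks how stiff the bar with that distribution really is. The cross section is a simply connected polygon, the load is constant, the optimum involves both materials, and all integrals are exact. Up to terms that vanish with the mesh size $h$ and the Yosida parameter $\varepsilon$, the loss of stiffness is equivalent to $\eta^2$, where $\eta$ is the distance-to-gradients error estimator of Carstensen, Günther, and Rabus. On shape-regular meshes with $O(h^{-2})$ triangles and for spatially constant $\varepsilon\to0$, the loss and $\eta$ tend to zero if and only if $\varepsilon/h\to\infty$. If the polygon is also convex, $\eta$ has the exact order $\min\{1,h/\varepsilon\}$. Under uniform refinement with $\varepsilon=0$ or with the recommended elementwise choice $\varepsilon=h_T$, the stress converges while the loss and $\eta$ stay bounded away from zero. This disproves the conjectured efficiency of the estimator. For $\varepsilon=0$, a mesh-weighted estimator is reliable for the dual energy error on all shape-regular meshes and efficient on those with $O(h^{-2})$ triangles.

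## 1. Introduction

This paper asks whether the material distribution computed by the mixed finite element method of Carstensen, Günther, and Rabus [4] is a good design. The answer also decides whether their a posteriori error estimator is efficient.

The model problem distributes two materials in the cross section $\Omega\subset\mathbb R^2$ of a bar so as to maximize its torsional stiffness. Its relaxation [13, 17] is the minimization of

$$E(v):=\int_\Omega\big(\Phi_0(\nabla v)-v\big)\,dx\qquad\text{for }v\in V:=H^1_0(\Omega)\tag{1.1}$$

with the degenerate convex density $\Phi_0$ of section 2. All minimizers $u$ have the same stress $\sigma:=D\Phi_0(\nabla u)$. The method of [4] replaces the conjugate $\Phi_0^*$ by its Yosida regularization $\Phi_\varepsilon^*$ and computes an equilibrated Raviart–Thomas field $\sigma_h$. The field $p_h:=D\Phi_\varepsilon^*(\sigma_h)$ plays the role of $\nabla u$ and determines a volume fraction $\theta_h$. Theorem 5.3 of [4] gives

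$$\|\sigma-\sigma_h\|\lesssim\|\sqrt\varepsilon\,\sigma_h\|+\eta,\qquad \eta:=\min_{v\in V}\|p_h-\nabla v\|,\tag{1.2}$$

and bounds $\eta$ by a residual estimator $\eta_R$. Remark 5.5 of [4] conjectures that this estimate is sharp. The experiments there lead to the choice $\varepsilon|_T=h_T$ and suggest that the reliability-efficiency gap [5] of the primal method [1] is absent.

Later work treats one-point quadrature and the equivalent Crouzeix–Raviart method [6], primal-dual gap estimators [2], and higher-order schemes [8, 9]. To our knowledge, neither the efficiency of (1.2) nor the true stiffness of $\theta_h$ has been determined. It is well known in structural optimization that mesh-scale patterns can appear stiffer than they are. Díaz and Sigmund [11] explain checkerboards in this way, and Pimanov and Oseledets [18] relate false optima to the finite element error. Here the effect is proved for the exact solutions of a convex discrete problem.

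Throughout, $\Omega$ is a bounded simply connected Lipschitz polygon and the optimum involves both materials (assumption (A) below). The meshes are shape regular with $N$ triangles of maximal size $h$, the elements are of lowest order, and integration is exact.

Theorem 5.2 shows that $\eta^2$ measures the loss of stiffness of $\theta_h$, up to the dual energy error and terms of order $\max\varepsilon$. The main results concern meshes with $Nh^2\lesssim1$. Neither $\eta$ nor the loss tends to zero if $\varepsilon/h$ is bounded and relatively compact in $L^1(\Omega)$ (Theorem 5.3). This includes $\varepsilon=0$, and uniform refinement with $\varepsilon|_T=h_T$. For spatially constant $\varepsilon\to0$, both tend to zero precisely when $\varepsilon/h\to\infty$ (Theorem 5.4). For small constant $\varepsilon$ and convex $\Omega$, Theorem 5.5 gives

$$\eta\approx\eta_R\approx\min\{1,h/\varepsilon\}.$$

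Theorem 5.7 contains lower bounds on arbitrary meshes and a corrected estimator for $\varepsilon=0$.

The mechanism is simplest for $\varepsilon=0$ and convex $\Omega$. The modulus of $\sigma$ is constant on the microstructure zone, whereas that of $\sigma_h$ varies on every triangle. Since $\Phi_0^*$ has a kink, this costs an energy of order $h$. Galerkin orthogonality bounds the same energy error by a multiple of $h\eta$. Hence $\eta$ cannot be small.

Section 2 introduces the stiffness functional, and section 3 the discrete designs and the estimators. Section 4 provides stress regularity and the presence of microstructure on polygons. Section 5 contains the error analysis, and section 6 applies it to the benchmarks of [4].

We write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$, and $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$. The constants in $\lesssim$ and $\approx$ depend on $\Omega$, the parameters of $\Phi_0$, the shape regularity, and the bounds in the hypotheses of the statement at hand. They do not depend on $h$, $N$, or $\varepsilon$.

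## 2. Preliminaries

### 2.1. The stiffness of a design

Let $0<\mu_1<\mu_2$ and $0<t_1<t_2$ satisfy $s:=t_1\mu_2=t_2\mu_1$. Up to an additive constant, the density of [4] is $\Phi_0:=\varphi_0(|\cdot|)$ with $\varphi_0(0)=0$ and

$$\varphi_0'(t)=\begin{cases}\mu_2t&\text{for }0\le t\le t_1,\\ s&\text{for }t_1\le t\le t_2,\\ \mu_1t&\text{for }t_2\le t.\end{cases}$$

A *design* is a measurable function $\vartheta:\Omega\to[0,1]$, the local fraction of the material with shear stiffness $1/\mu_1$. It is *classical* if it takes only the values $0$ and $1$. With $\kappa(\vartheta):=\vartheta/\mu_1+(1-\vartheta)/\mu_2$ and $\Lambda:=s(t_2-t_1)/2$, the conjugate density reads

$$\Phi_0^*(\tau)=\max_{0\le\vartheta\le1}\big(\tfrac12\kappa(\vartheta)|\tau|^2-\Lambda\vartheta\big).$$

For $\tau\in Q:=\{\tau\in H(\operatorname{div},\Omega)\mid\operatorname{div}\tau=-1\}$, set

$$L(\tau,\vartheta):=\int_\Omega\big(\tfrac12\kappa(\vartheta)|\tau|^2-\Lambda\vartheta\big)dx,\qquad J(\vartheta):=\min_Q L(\cdot,\vartheta),\qquad \mathcal D(\tau):=\int_\Omega\Phi_0^*(\tau)\,dx.$$

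Thus $J(\vartheta)$ is the normalized torsional stiffness of the design minus the price of its stiffer material, and $\Lambda$ is the multiplier of the volume constraint. The Prager–Synge identity [19] and a direct calculation give

$$L(\tau,\vartheta)-J(\vartheta)=\frac12\min_{v\in V}\int_\Omega\kappa(\vartheta)^{-1}|\kappa(\vartheta)\tau-\nabla v|^2dx,\tag{2.1}$$

$$\mathcal D(\tau)-L(\tau,\vartheta)=\frac{t_2-t_1}{2s}\int_\Omega\big((1-\vartheta)(|\tau|^2-s^2)_++\vartheta\,(s^2-|\tau|^2)_+\big)dx.\tag{2.2}$$

Let $\Theta(F)$ be the projection of $(|F|-t_1)/(t_2-t_1)$ onto $[0,1]$. Then

$$F=\kappa(\Theta(F))\,D\Phi_0(F)\qquad\text{for all }F\in\mathbb R^2.\tag{2.3}$$

If $u$ minimizes $E$ and $\theta:=\Theta(\nabla u)$, both (2.1) and (2.2) vanish at $(\sigma,\theta)$. Hence $J_{\rm opt}:=\max J=J(\theta)=\mathcal D(\sigma)=\min_Q\mathcal D$. Since $L(\tau,\theta)-J(\theta)=\frac12\int_\Omega\kappa(\theta)|\tau-\sigma|^2dx$, it follows from (2.2) that

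$$\mathcal D(\tau)-\mathcal D(\sigma)\ge\frac{\|\tau-\sigma\|^2}{2\mu_2}+\frac{t_2-t_1}2\int_\Omega\min\{\theta,1-\theta\}\,\big||\tau|-s\big|\,dx\quad\text{for }\tau\in Q.\tag{2.4}$$

Let $w\in V$ solve $-\Delta w=1$. If $|\nabla w|\le s$ in $\Omega$, then $w/\mu_2$ minimizes $E$ and the one-material design $\theta=0$ is optimal. We exclude this trivial case and assume throughout that

$$\|\nabla w\|_\infty>s.\tag{A}$$

This holds if $\Omega$ is nonconvex, because $\nabla w$ is then unbounded. By the divergence theorem, it also holds if $s<|\Omega|/|\partial\Omega|$.

### 2.2. Remarks on the Yosida regularization

For $0\le\varepsilon\le1$, the Yosida regularization $\Phi_\varepsilon^*$ is the conjugate of $\Phi_\varepsilon:=\Phi_0+\varepsilon|\cdot|^2/2$. Let $F,G\in\mathbb R^2$, $\tau:=D\Phi_\varepsilon(F)$, and $\tau':=D\Phi_\varepsilon(G)$.

(i) *Monotonicity.* Since $\varepsilon\le D^2\Phi_\varepsilon\le\mu_2+1$,
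$$(\tau-\tau')\cdot(F-G)\ge\max\big\{\varepsilon|F-G|^2,\ |\tau-\tau'|^2/(\mu_2+1)\big\}.$$

(ii) *Radial monotonicity.* The vector $\tau$ is a positive multiple of $F$, and $|\tau|=\varphi_0'(|F|)+\varepsilon|F|\ge\mu_1|F|$. The Cauchy–Schwarz inequality gives
$$(\tau-\tau')\cdot(F-G)\ge\big||\tau|-|\tau'|\big|\,\big||F|-|G|\big|.$$

(iii) *Bounded nonlinearity.* Since $0\le\varphi_0'(t)-\mu_1t\le s$,
$$|F-\tau/(\mu_1+\varepsilon)|\le t_2.$$

(iv) *Regularization error.* Inserting an element of $\partial\Phi_0^*(\tau)$ into the supremum that defines $\Phi_\varepsilon^*(\tau)$ shows
$$0\le\Phi_0^*(\tau)-\Phi_\varepsilon^*(\tau)\le\varepsilon|\tau|^2/(2\mu_1^2).$$

Set $\mathcal D_\varepsilon(\tau):=\int_\Omega\Phi_\varepsilon^*(\tau)\,dx$. For constant $\varepsilon>0$, let $u_\varepsilon$ minimize (1.1) with $\Phi_\varepsilon$ in place of $\Phi_0$. Let $u_0$ be the minimizer of $E$ with the smallest norm $\|\nabla u_0\|$. In either case $\sigma_\varepsilon:=D\Phi_\varepsilon(\nabla u_\varepsilon)$ minimizes $\mathcal D_\varepsilon$ in $Q$.

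(v) *Convergence.* As $\varepsilon\to0$,
$$\|\nabla(u_\varepsilon-u_0)\|\to0\qquad\text{and}\qquad\|\sigma_\varepsilon-\sigma\|=o(\sqrt\varepsilon).$$
This is the standard argument for Tikhonov regularization. Minimality gives $\|\nabla u_\varepsilon\|\le\|\nabla u_0\|$ and $E(u_\varepsilon)\to\min E$. Hence $u_0$ is the only weak limit point, and the convergence is strong. Then (i), applied to $\Phi_0$, yields
$$\|D\Phi_0(\nabla u_\varepsilon)-\sigma\|^2\lesssim(D\Phi_0(\nabla u_\varepsilon)-\sigma,\nabla(u_\varepsilon-u_0))=-\varepsilon(\nabla u_\varepsilon,\nabla(u_\varepsilon-u_0))=o(\varepsilon).$$

### 2.3. Two results from the literature

Let $P$ be the orthogonal projection of $L^2(\Omega;\mathbb R^2)$ onto the divergence-free fields. Its kernel is $\nabla V$. By Jerison and Kenig [15, Theorem 0.5], there is an exponent $q>4$ for which $\Delta:W_0^{1,q}(\Omega)\to W^{-1,q}(\Omega)$ is an isomorphism. In particular,

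$$\|Pb\|_q\lesssim\|b\|_q.\tag{2.5}$$

The renormalization property of DiPerna and Lions [12, section II.1] states that $b\in W^{1,1}_{\rm loc}(\Omega;\mathbb R^2)$ and $k\in L^\infty(\Omega)$ with $\operatorname{div}(kb)=0$ satisfy

$$\operatorname{div}(\beta(k)b)=(\beta(k)-k\beta'(k))\operatorname{div}b\qquad\text{for all }\beta\in C^1(\mathbb R).\tag{2.6}$$

## 3. Mixed discretization and its designs

### 3.1. Discrete equilibrated fields

Let $\mathcal T$ be a shape-regular triangulation of $\Omega$ into $N$ triangles, with $h_T:=|T|^{1/2}$ and $h:=\max h_T$. An edge $E$ has length $h_E$, unit tangent $\mathbf t_E$, and patch $\omega_E$. The jump $[\cdot]$ across a boundary edge is the trace. The $L^2$ projection onto the piecewise constants $P_0(\mathcal T)$ is $\Pi_0$. Some results require

$$Nh^2\le K\tag{M}$$

with a fixed $K$. This holds for quasi-uniform meshes and for the usual meshes graded towards corners.

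Set $Q_h:=Q\cap RT_0(\mathcal T)$. On each triangle $T$, a field $\tau_h\in Q_h$ has the form

$$\tau_h(x)=(z_T-x)/2\qquad\text{with some }z_T\in\mathbb R^2.\tag{3.1}$$

**Lemma 3.1.** *There is a constant $C_0\lesssim1$ such that all $\tau_h\in Q_h$, $c_h\in P_0(\mathcal T)$, $d>0$, and measurable $G\subset\Omega$ satisfy*

$$\big|\{\,||\tau_h|-c_h|\le d\,\}\big|\le C_0\,d\,N^{1/2}\qquad\text{and}\qquad\int_G\big||\tau_h|-c_h\big|\,dx\ge\frac{|G|^2}{4C_0N^{1/2}}.$$

*Proof.* By (3.1), the set on the left meets $T$ within an annulus of width at most $4d$ about $z_T$. The intersection of $T$ with a circle is part of the boundary of a convex subset of $T$, so its length is at most $|\partial T|$. Hence the area is at most $4d\sum_T|\partial T|\lesssim d\,(N|\Omega|)^{1/2}$. The choice $d=|G|/(2C_0N^{1/2})$ proves the second assertion. ∎

Let $\tau\in Q\cap W^{1,r}(\Omega;\mathbb R^2)$ with $1<r\le2$. Then $\tau+x/2=\operatorname{Curl}\psi$ with $|D^2\psi|\le|D\tau|$. The Fortin interpolant $I\tau\in Q_h$ satisfies $I\tau-\tau=\operatorname{Curl}\xi$, where $\xi$ is the nodal interpolant of $\psi$ minus $\psi$. The standard interpolation estimates read

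$$\|\xi\|_{L^\infty(T)}+\|I\tau-\tau\|_{L^2(T)}\lesssim h_T^{2-2/r}\|D\tau\|_{L^r(T)},\qquad\|I\tau-\tau\|_{L^r(T)}\lesssim h_T\|D\tau\|_{L^r(T)}.\tag{3.2}$$

Since $r\le2$, they also hold with $T$ and $h_T$ replaced by $\Omega$ and $h$.

### 3.2. Discrete solutions

Let $\varepsilon\in P_0(\mathcal T)$ with $0\le\varepsilon\le1$ and $\varepsilon_\infty:=\max\varepsilon$. Let $\sigma_h$ be the unique minimizer of the strongly convex functional $\mathcal D_\varepsilon$ in $Q_h$, and set

$$p_h:=D\Phi_\varepsilon^*(\sigma_h),\qquad\theta_h:=\Theta(p_h).$$

This is the volume fraction of [4, section 6.2], with $p_h$ as the discrete gradient. The definitions need no regularization.

**Theorem 3.2.** *The field $p_h$ is defined almost everywhere, also where $\varepsilon=0$. There is a unique $u_h\in P_0(\mathcal T)$ with*

$$(p_h,\tau_h)+(u_h,\operatorname{div}\tau_h)=0\qquad\text{for all }\tau_h\in RT_0(\mathcal T).\tag{3.3}$$

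*If $\varepsilon=0$, then $\theta_h$ is the characteristic function of $\{|\sigma_h|>s\}$. This classical design is the only maximizer of $J_h(\vartheta):=\min_{Q_h}L(\cdot,\vartheta)$ among all designs.*

*Proof.* The locally Lipschitz function $\Phi_\varepsilon^*$ is differentiable outside the circle $\{|\tau|=s\}$, and $\{|\sigma_h|=s\}$ is a null set by (3.1). Dominated convergence shows that $\mathcal D_\varepsilon$ has the Gâteaux derivative $(p_h,\cdot)$ at $\sigma_h$. This derivative vanishes on the kernel of the surjective map $\operatorname{div}:RT_0(\mathcal T)\to P_0(\mathcal T)$, which proves (3.3) with a unique $u_h$.

For $\varepsilon=0$, the formula for $\theta_h$ is immediate, and $\kappa(\theta_h)\sigma_h=p_h$ by (2.3). Thus (3.3) and (2.2) give
$$J_h(\theta_h)=L(\sigma_h,\theta_h)=\mathcal D(\sigma_h)\ge L(\sigma_h,\vartheta)\ge J_h(\vartheta).$$
By (2.2), the first inequality is strict unless $\vartheta=\theta_h$ almost everywhere. ∎

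### 3.3. Error estimators

The estimator in (1.2) is $\eta=\|Pp_h\|$. Replacing $V$ by a finite element subspace can only increase it.

By (3.1), $p_h$ is the gradient of the Lipschitz function $-2\Phi_\varepsilon^*(\sigma_h)$ on each triangle. The elementwise curl terms in [4, (5.5)] therefore vanish, and the residual estimator reduces to

$$\eta_R:=\Big(\sum_E\eta_E^2\Big)^{1/2},\qquad\eta_E:=h_E^{1/2}\|[p_h]\cdot\mathbf t_E\|_{L^2(E)}.$$

Elementwise integration by parts gives

$$|(p_h,\operatorname{Curl}\xi)|\le\sum_E\int_E|[p_h]\cdot\mathbf t_E|\,|\xi|\,ds\qquad\text{for }\xi\in H^1(\Omega).\tag{3.4}$$

As in [4], write $Pp_h=\operatorname{Curl}\beta$ and let $\xi$ be the Clément interpolation error of $\beta$. Then (3.3) and (3.4) yield $\eta\lesssim\eta_R$. Every lower bound for $\eta$ thus carries over to $\eta_R$.

## 4. Regularity and microstructure of exact solutions

Carstensen and Müller [7] proved local $H^1$ regularity of the stress. For smooth domains, Casado-Díaz [10] proved global regularity. Extending work of Murat and Tartar [17], he also showed that nontrivial classical optimal designs have a curl-free stress and, in the simply connected planar case, exist only in discs. This section adapts these ideas to polygons.

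**Lemma 4.1.** *There is an exponent $r_0\in(4/3,2]$ such that $\|\sigma_\varepsilon\|_{W^{1,r_0}(\Omega)}\lesssim1$ for all constant $\varepsilon\in[0,1]$. The tangential trace of $\sigma_\varepsilon$ on $\partial\Omega$ vanishes. If $\Omega$ is convex, then $\|D\sigma_\varepsilon\|\lesssim1$ and, for $\varepsilon>0$, $\varepsilon\|D^2u_\varepsilon\|^2\lesssim1$.*

*Proof.* Let $\varepsilon>0$. Let $g$ be the mollification of the odd extension of $\varphi_0'(t)+\varepsilon t$ with an even kernel of radius $\delta<t_1/2$. Then $g$ is linear near zero and
$$\varepsilon\le g'\le\mu_2+1,\qquad0\le g(t)-(\mu_1+\varepsilon)t\le s\quad\text{for }t\ge0.$$
Let $v\in V$ solve $\operatorname{div}S=-1$ with $S:=g(|\nabla v|)\nabla v/|\nabla v|$. This equation is smooth and uniformly elliptic. Hence $v\ge0$, and $v$ is smooth in $\overline\Omega$ away from the corners [16, Chapter 4]. Moreover,
$$m:=\sum_k\partial_kS\cdot\nabla\partial_kv\gtrsim|DS|^2+\varepsilon|D^2v|^2.$$

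Let $\zeta$ be Lipschitz continuous and vanish near the corners. Testing $\operatorname{div}\partial_kS=0$ with $\zeta^2\partial_kv$ gives
$$\int_\Omega\zeta^2m\,dx=-2\sum_k\int_\Omega\zeta\,\partial_kv\;\partial_kS\cdot\nabla\zeta\,dx+\int_{\partial\Omega}\zeta^2\,\partial_{\mathbf n}v\;\partial_{\mathbf n}S\cdot\mathbf n\,ds.$$
On a straight side the tangential component of $S$ vanishes, so $\partial_{\mathbf n}S\cdot\mathbf n=\operatorname{div}S=-1$. Also $-\partial_{\mathbf n}v=|\nabla v|\le-S\cdot\mathbf n/\mu_1$. The boundary term is therefore at most $-\mu_1^{-1}\int_\Omega\operatorname{div}(\zeta^2S)\,dx$. Young's inequality leads to

$$\int_\Omega\zeta^2m\,dx\lesssim\int_\Omega\big(\zeta^2+|\nabla\zeta|^2|\nabla v|^2\big)dx.\tag{4.1}$$

Since $-(\mu_1+\varepsilon)\Delta v=1+\operatorname{div}b$ with $|b|\le s$, section 2.3 gives $\|\nabla v\|_q\lesssim1$. Let $\rho$ be the distance to the set of corners and fix $2/q<\alpha<1/2$. Hölder's inequality bounds $\|\rho^{\alpha-1}\nabla v\|$. Hence (4.1) with $\zeta=(\rho^\alpha-c)_+$ and $c\to0$ yields $\|\rho^\alpha DS\|\lesssim1$. Another Hölder inequality gives $\|DS\|_{r_0}\lesssim1$ for any fixed $r_0$ with $4/3<r_0<2/(1+\alpha)$.

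Now let $\Omega$ be convex, and let $y$ be the distance to the line through a side. Compare $v$ with the solution $U(y)$ given by $U(0)=0$ and $g(U'(y))=\operatorname{diam}\Omega-y$. This shows $0\le v\lesssim\operatorname{dist}(\cdot,\partial\Omega)$. The comparison of $v$ with its translates then gives $\|\nabla v\|_\infty\lesssim1$. Points have zero capacity, so there are admissible $0\le\zeta\le1$ with $\zeta\to1$ almost everywhere and $\|\nabla\zeta\|\to0$. Thus (4.1) gives $\int_\Omega m\,dx\lesssim1$.

As $\delta\to0$, strong monotonicity implies $\nabla v\to\nabla u_\varepsilon$ and $S\to\sigma_\varepsilon$ in $L^2$. The bounds and the trace condition pass to this limit and, by (v), to $\varepsilon=0$. ∎

**Theorem 4.2.** *For every minimizer $u$ of $E$, the set $\{t_1<|\nabla u|<t_2\}$ has positive area.*

*Proof.* Suppose not. Then $k:=\kappa(\Theta(\nabla u))$ takes only the values $1/\mu_1$ and $1/\mu_2$, and $\nabla u=k\sigma$ gives $\operatorname{div}(k\sigma^\perp)=0$. Apply (2.6) with $b=\sigma^\perp$ and a function $\beta$ with $\beta(1/\mu_j)=0$ and $\beta'(1/\mu_j)=-\mu_j$ for $j=1,2$. The result is $\operatorname{curl}\sigma=0$. Since $\Omega$ is simply connected and the tangential trace of $\sigma$ vanishes, $\sigma=\nabla w$. Consequently $\nabla u=k\nabla w$, with $k=1/\mu_2$ on $\{|\nabla w|<s\}$ and $k=1/\mu_1$ on $\{|\nabla w|>s\}$.

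The function $w$ is smooth up to the open sides, where $\nabla w\ne0$ by Hopf's lemma. At a convex corner, $\nabla w$ tends to zero [14]. At a reentrant corner of angle $\omega$, comparison with a small multiple of $\rho^{\pi/\omega}\sin(\pi\phi/\omega)$, in polar coordinates, shows that $|\nabla w|\to\infty$ along both adjacent sides.

We claim that some open side contains points with $|\nabla w|<s$ and points with $|\nabla w|>s$. Otherwise $|\nabla w|\le s$ on each side that starts at a convex corner, and such a side also ends at a convex corner. There is at least one convex corner and $\partial\Omega$ is connected. So all corners are convex and $|\nabla w|\le s$ on $\partial\Omega$. The maximum principle for the harmonic field $\nabla w$ then contradicts (A).

Let $\Gamma$ be the segment between two such points, and let $x_1$ be the Cartesian coordinate along it. For small $\delta$, the pair $(x_1,w)$ maps a one-sided neighborhood of $\Gamma$ diffeomorphically onto $\Gamma\times(0,\delta)$. In these coordinates, $\nabla u=k\nabla w$ says that $u=U(w)$ and $k=U'(w)$. So $k$ does not depend on $x_1$. But $k=1/\mu_2$ near one end of $\Gamma$ and $k=1/\mu_1$ near the other. ∎

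## 5. Error analysis

This section compares the estimators with the dual energy error and the loss of stiffness,

$$e_D:=\mathcal D(\sigma_h)-\mathcal D(\sigma)\ge0,\qquad e_J:=J_{\rm opt}-J(\theta_h)\ge0.$$

### 5.1. A priori bounds for the dual energy

**Theorem 5.1.** *For every mesh and every piecewise constant $\varepsilon\in[0,1]$, it holds that $\|\sigma_h\|+\|p_h\|\lesssim1$ and*

$$N^{-1/2}+\|\sigma-\sigma_h\|^2\lesssim e_D\lesssim h+\varepsilon_\infty.$$

*Proof.* By Theorem 4.2, $\min\{\theta,1-\theta\}$ has a positive lower bound on a set $G$ of positive area. Hence (2.4) and Lemma 3.1 with $c_h=s$ prove the lower bound.

Let $F:=D\Phi_0^*(I\sigma)$. Convexity, the orthogonality $(\nabla u,I\sigma-\sigma)=0$, (iii), and (3.2) with $r=4/3$ give
$$\mathcal D(I\sigma)-\mathcal D(\sigma)\le(F-\nabla u,I\sigma-\sigma)\lesssim\|I\sigma-\sigma\|^2+\|I\sigma-\sigma\|_1\lesssim h.$$
Since $\|\sigma_h\|^2\lesssim\mathcal D_\varepsilon(\sigma_h)\le\mathcal D_\varepsilon(I\sigma)\le\mathcal D(I\sigma)$, the fields $\sigma_h$ and $p_h$ are bounded in $L^2$. The upper bound now follows from (iv). ∎

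### 5.2. The estimator and the loss of stiffness

**Theorem 5.2.** *For $\varepsilon=0$ and every mesh,*

$$\tfrac12\mu_1\eta^2\le e_D+e_J=J_h(\theta_h)-J(\theta_h)\le\tfrac12\mu_2\eta^2.$$

*For piecewise constant $\varepsilon\in[0,1]$, it holds that $e_D+e_J\lesssim\eta^2+\varepsilon_\infty$ and $\eta^2\lesssim e_D+e_J+\varepsilon_\infty^2$.*

*Proof.* Since $\sigma_h=D\Phi_0(p_h)+\varepsilon p_h$, (2.3) gives $\kappa(\theta_h)\sigma_h=p_h+\varepsilon\kappa(\theta_h)p_h$. By (2.1),
$$e_D+e_J=\big(\mathcal D(\sigma_h)-L(\sigma_h,\theta_h)\big)+\frac12\min_{v\in V}\int_\Omega\kappa(\theta_h)^{-1}\big|p_h+\varepsilon\kappa(\theta_h)p_h-\nabla v\big|^2dx.$$
We have $\theta_h=0$ where $|\sigma_h|<s$, and $\theta_h=1$ where $|\sigma_h|>s+\varepsilon t_2$. By (2.2), the first bracket therefore lies between zero and a multiple of $\varepsilon_\infty$. The bounds $\mu_1\le\kappa^{-1}\le\mu_2$ and $\|p_h\|\lesssim1$ prove the inequalities. For $\varepsilon=0$, the proof of Theorem 3.2 shows $\mathcal D(\sigma_h)=J_h(\theta_h)$. ∎

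### 5.3. Stagnation of estimator and design

**Theorem 5.3.** *Let $(\mathcal T_\ell)$ be uniformly shape regular with $h_\ell\to0$ and (M). Let $\varepsilon_\ell\in P_0(\mathcal T_\ell)$ be such that $(\varepsilon_\ell/h_\ell)$ is bounded in $L^\infty(\Omega)$ and relatively compact in $L^1(\Omega)$. Then $\|\sigma-\sigma_{h_\ell}\|\lesssim h_\ell^{1/2}$, but*

$$\liminf_{\ell\to\infty}\eta_\ell>0\qquad\text{and}\qquad\limsup_{\ell\to\infty}J(\theta_{h_\ell})<J_{\rm opt}.$$

Two comments on the cause of the loss precede the proof. First, classical designs can approach $J_{\rm opt}$ [17], so the absence of intermediate values is not responsible.

Second, the local amounts of material are asymptotically correct. If $\theta_h\rightharpoonup\bar\theta$ weakly-$*$ along a subsequence, then $p_h\rightharpoonup\kappa(\bar\theta)\sigma$ by (2.3). This limit lies in $\nabla V$ by (3.3) and density. Hence $J(\bar\theta)=L(\sigma,\bar\theta)=\lim L(\sigma_h,\theta_h)=\lim\mathcal D(\sigma_h)=J_{\rm opt}$. The stiffness is lost in the fine-scale arrangement of the materials.

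*Proof of Theorem 5.3.* By Theorems 5.1 and 5.2, it suffices to prove the assertion on $\eta_\ell$. We drop the index $\ell$ and suppose that $\eta\to0$ along a subsequence. We may assume that $\varepsilon/h\to a$ boundedly almost everywhere and that $p_h$ converges weakly in $L^2$.

Since $\|Pp_h\|\to0$, the weak limit equals $\nabla u$ for some $u\in V$. By Theorem 5.1, the field $\hat\sigma_h:=D\Phi_0(p_h)=\sigma_h-\varepsilon p_h$ satisfies $\|\hat\sigma_h-\sigma\|\lesssim h^{1/2}$. The graph of the maximal monotone operator $D\Phi_0$ on $L^2$ is weakly-strongly closed. Therefore $\sigma=D\Phi_0(\nabla u)$, and $u$ minimizes $E$.

*Step 1.* The orthogonalities $(\nabla u,\sigma_h-\sigma)=0$ and $(p_h,\sigma_h-I\sigma)=0$ give
$$R:=(p_h-\nabla u,\sigma_h-\sigma)=(Pp_h,I\sigma-\sigma).$$
By (iii), $p_h-\nabla u=(\hat\sigma_h-\sigma)/\mu_1+b_h$ with $|b_h|\le2t_2$. Hence $\|Pb_h\|\lesssim\eta+h^{1/2}\to0$. Since $\|Pb_h\|_q\lesssim1$ by (2.5) and $q>4$, interpolation gives $\|Pb_h\|_4\to0$. With (3.2) and $r_0>4/3$, it follows that
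$$|R|\lesssim\|\hat\sigma_h-\sigma\|\,\|I\sigma-\sigma\|+\|Pb_h\|_4\|I\sigma-\sigma\|_{4/3}\lesssim h^{5/2-2/r_0}+\|Pb_h\|_4\,h=o(h).$$

*Step 2.* Set $m:=(p_h-\nabla u)\cdot(\hat\sigma_h-\sigma)\ge0$. The fields $(\varepsilon/h)\nabla u$ converge strongly in $L^2$, and $p_h-\nabla u\rightharpoonup0$. Thus

$$\int_\Omega m\,dx+\|\sqrt\varepsilon\,(p_h-\nabla u)\|^2=R-(\varepsilon\nabla u,p_h-\nabla u)=o(h).\tag{5.1}$$

*Step 3.* By Theorem 4.2, $G:=\{t_1+\delta\le|\nabla u|\le t_2-\delta\}$ has positive area for some $\delta>0$. On $G$ we have $|\sigma|=s$, and $|\hat\sigma_h|\ne s$ implies $|p_h|\notin[t_1,t_2]$. Therefore (ii) gives $m\ge\delta\,||\hat\sigma_h|-s|$ on $G$. In the identity
$$|\sigma_h|-s-\varepsilon|\nabla u|=(|\hat\sigma_h|-s)+\varepsilon(|p_h|-|\nabla u|),$$
both terms on the right are $o(h)$ in $L^1(G)$ by (5.1) and $\varepsilon\lesssim h$.

Set $c_h:=s+h\,\Pi_0(a|\nabla u|)$. Then $\|s+\varepsilon|\nabla u|-c_h\|_1=o(h)$, and so
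$$\int_G\big||\sigma_h|-c_h\big|\,dx=o(h).$$
By Lemma 3.1 and (M), this integral is at least $|G|^2h/(4C_0\sqrt K)$. This is a contradiction. ∎

### 5.4. The threshold for the regularization parameter

In this subsection, $\varepsilon$ is constant in $\Omega$. Galerkin orthogonality and (i) give

$$R_\varepsilon:=(p_h-\nabla u_\varepsilon,\sigma_h-\sigma_\varepsilon)=(p_h-\nabla u_\varepsilon,I\sigma_\varepsilon-\sigma_\varepsilon)=(Pp_h,I\sigma_\varepsilon-\sigma_\varepsilon),\tag{5.2}$$

$$\varepsilon\eta^2\le\varepsilon\|p_h-\nabla u_\varepsilon\|^2\le R_\varepsilon,\qquad\|\sigma_h-\sigma_\varepsilon\|^2\lesssim R_\varepsilon.\tag{5.3}$$

**Theorem 5.4.** *Let $(\mathcal T_\ell)$ be uniformly shape regular with $h_\ell\to0$ and (M), and let $\varepsilon_\ell\ge0$ be constants with $\varepsilon_\ell\to0$. Then*

$$J(\theta_{h_\ell})\to J_{\rm opt}\quad\Longleftrightarrow\quad\eta_\ell\to0\quad\Longleftrightarrow\quad\varepsilon_\ell/h_\ell\to\infty.$$

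*Proof.* Theorems 5.1 and 5.2 give the first equivalence. If $\varepsilon_\ell/h_\ell$ has a bounded subsequence, Theorem 5.3 applies to it and $\eta_\ell\not\to0$.

Conversely, (5.2), (iii), (3.2), Lemma 4.1, and (5.3) give
$$R_\varepsilon\lesssim\|\sigma_h-\sigma_\varepsilon\|\,\|I\sigma_\varepsilon-\sigma_\varepsilon\|+\|I\sigma_\varepsilon-\sigma_\varepsilon\|_1\lesssim(hR_\varepsilon)^{1/2}+h.$$
Hence $\varepsilon\eta^2\le R_\varepsilon\lesssim h$. ∎

**Theorem 5.5.** *Let $\Omega$ be convex. There is an $\varepsilon_0>0$, which depends only on the data, the shape regularity, and $K$, such that all meshes with (M) and all constant $\varepsilon\in[0,\varepsilon_0]$ satisfy*

$$\eta\approx\eta_R\approx\min\{1,h/\varepsilon\}\qquad\text{and}\qquad\|\sigma_\varepsilon-\sigma_h\|^2\lesssim h\,\eta.$$

*Here $h/0:=\infty$.*

*Proof.* Lemma 4.1, (3.2) with $r=2$, and (5.2) show

$$R_\varepsilon\lesssim h\,\eta.\tag{5.4}$$

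With (5.3), this proves the stress estimate and, for $\varepsilon>0$, the bound $\|p_h-\nabla u_\varepsilon\|\lesssim h/\varepsilon$.

*Upper bound.* Let $\varepsilon>0$. The field $\nabla u_\varepsilon$ has no tangential jumps or tangential boundary values, and $|Dp_h|\lesssim1/\varepsilon$ on each triangle. The trace inequality and Lemma 4.1 give
$$\eta_R\lesssim\|p_h-\nabla u_\varepsilon\|+h/\varepsilon+h\|D^2u_\varepsilon\|\lesssim h/\varepsilon.$$
For all $\varepsilon\ge0$, the bound $|p_h|\le|\sigma_h|/\mu_1$ and the discrete trace inequality give $\eta_R\lesssim\|\sigma_h\|\lesssim1$.

*Lower bound.* By Theorem 4.2 and (v), there are $\delta,\gamma>0$ such that
$$G_\varepsilon:=\{t_1+\delta\le|\nabla u_\varepsilon|\le t_2-\delta\}$$
has area at least $3\gamma$ for all small $\varepsilon\ge0$. On $G_\varepsilon$, the modulus $|\sigma_\varepsilon|$ coincides with
$$g_\varepsilon:=s+\varepsilon\big(t_1+(t_2-t_1)\Theta(\nabla u_\varepsilon)\big).$$
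Lemma 4.1 gives $\|\nabla g_\varepsilon\|\lesssim\sqrt\varepsilon$, and so $\|g_\varepsilon-\Pi_0g_\varepsilon\|\lesssim h\sqrt\varepsilon$.

Put $c:=\gamma/(2C_0\sqrt K)$. By Chebyshev's inequality, the set $\{|g_\varepsilon-\Pi_0g_\varepsilon|\ge ch\}$ has area at most $\gamma$ if $\varepsilon_0$ is small. By Lemma 3.1 and (M), the set $\{||\sigma_h|-\Pi_0g_\varepsilon|\le2ch\}$ has area at most $\gamma$ as well. Hence
$$\big||\sigma_h|-|\sigma_\varepsilon|\big|\ge ch$$
on a subset of $G_\varepsilon$ of area at least $\gamma$.

At a point of this subset, either $|p_h|\notin[t_1,t_2]$, or $|\sigma_h|-|\sigma_\varepsilon|=\varepsilon(|p_h|-|\nabla u_\varepsilon|)$. In both cases $||p_h|-|\nabla u_\varepsilon||\ge\min\{\delta,ch/\varepsilon\}$. Therefore (ii) yields
$$R_\varepsilon\ge\gamma\,ch\min\{\delta,ch/\varepsilon\}.$$
This, (5.4), and $\eta\lesssim\eta_R$ finish the proof. ∎

No constant choice of $\varepsilon\to0$ makes (1.2) efficient in this setting.

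**Corollary 5.6.** *Under the hypotheses of Theorem 5.5, the right-hand side of (1.2) is at least a multiple of $h^{1/3}$, and*

$$\frac{\|\sigma-\sigma_h\|}{\|\sqrt\varepsilon\,\sigma_h\|+\eta}\to0\qquad\text{as }h+\varepsilon\to0.$$

*Proof.* Every field in $Q$ has norm at least $\|\nabla w\|$. The denominator is therefore equivalent to $\sqrt\varepsilon+\min\{1,h/\varepsilon\}\gtrsim h^{1/3}$. Moreover, $\|\sigma-\sigma_\varepsilon\|=o(\sqrt\varepsilon)$ by (v), and $\|\sigma_\varepsilon-\sigma_h\|/\eta\lesssim(h/\eta)^{1/2}\lesssim(h+\varepsilon)^{1/2}$. ∎

### 5.5. A posteriori error analysis on arbitrary meshes

The dual energy error is controlled by a weighted mean of the indicators,

$$\eta_W:=\Big(\sum_Eh_E^2\,\eta_E^4\Big)^{1/4}.$$

**Theorem 5.7.** (a) *For every mesh and every piecewise constant $\varepsilon\in[0,1]$,*
$$N^{-1/4}\lesssim e_D^{1/2}\lesssim\|\sqrt\varepsilon\,\sigma_h\|+\eta.$$

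(b) *For every mesh and $\varepsilon=0$,*
$$N^{-1/2}\lesssim e_D\lesssim\eta_W\lesssim\min\big\{h,\ \max_E\eta_E\big\}.$$
*In particular, $\eta_W\approx e_D\approx h$ under (M).*

*Proof.* Theorem 5.1 provides the lower bounds for $e_D$. The convexity of $\mathcal D_\varepsilon$ and (iv) give

$$e_D\le(p_h,\sigma_h-\sigma)+\|\sqrt\varepsilon\,\sigma_h\|^2/(2\mu_1^2).\tag{5.5}$$

Since $(p_h,\sigma_h-\sigma)\le\eta\,\|\sigma_h-\sigma\|\lesssim\eta\,e_D^{1/2}$, this proves (a).

Let $\varepsilon=0$. Then (5.5), (3.3), (3.4), and (3.2) with $r=4/3$ yield
$$e_D\le(p_h,I\sigma-\sigma)\lesssim\sum_Eh_E^{1/2}\eta_E\,\|D\sigma\|_{L^{4/3}(\omega_E)}\lesssim\eta_W.$$
The bound $\eta_W\lesssim\max_E\eta_E$ follows from $\sum_Eh_E^2\lesssim1$.

By (iii), $|[p_h]\cdot\mathbf t_E|\lesssim1+|[\sigma_h]\cdot\mathbf t_E|$. By Lemma 4.1, $[\sigma]\cdot\mathbf t_E=0$ on all edges. An inverse estimate for the polynomial $[\sigma_h]\cdot\mathbf t_E$ and the $L^1$ trace inequality show
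$$\eta_E\lesssim h_E+\|[\sigma_h-\sigma]\cdot\mathbf t_E\|_{L^1(E)}\lesssim h_E+\|\sigma-\sigma_h\|_{L^2(\omega_E)}+h_E^{1/2}\|D\sigma\|_{L^{4/3}(\omega_E)}.$$
Here we used that $D(\sigma-\sigma_h)$ is the trace-free part of $D\sigma$ on each triangle. Summation and Theorem 5.1 give $\eta_W^4\lesssim h^4+h^2\|\sigma-\sigma_h\|^4\lesssim h^4$. ∎

For $\varepsilon=0$, it follows that $\eta_R\gtrsim1$ on any family of meshes that equidistribute the indicators in the sense of $\max_E\eta_E^2\lesssim\eta_R^2/N$, however strongly these meshes are graded.

**Corollary 5.8.** *Let $\varepsilon=0$ and $0<\nu\le1$. Consider the adaptive loop that marks the triangles with an edge satisfying $\eta_E\ge\nu\max_{E'}\eta_{E'}$ and refines them by newest-vertex bisection, with the initial labeling of [3]. Then $\sum_\ell\eta_{R,\ell}^2=\infty$. In particular, the estimator does not converge linearly.*

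*Proof.* By Theorem 5.7(b), the set $\mathcal M_\ell$ of marked triangles satisfies $\#\mathcal M_\ell\lesssim\eta_{R,\ell}^2N_\ell$. The closure estimate $N_n-N_0\lesssim\sum_{\ell<n}\#\mathcal M_\ell$ of [3] and the discrete Gronwall lemma give $\log(N_n/N_0)\lesssim\sum_{\ell<n}\eta_{R,\ell}^2$. Every step refines at least one triangle, so $N_n\to\infty$. ∎

## 6. Consequences for the benchmarks

No new computations are reported here. This section applies the theorems to the square, the L-shaped domain, and the octagon of [4, Figure 6.1]. There $\mu_1=1$, $\mu_2=2$, and $s=2\sqrt\lambda<0.34$ for the listed multipliers $\lambda$. All three domains satisfy $|\Omega|/|\partial\Omega|\ge3/8$, so (A) holds.

### 6.1. Uniform refinement

Algorithm 6.1 of [4] uses $\varepsilon|_T=\alpha h_T^\beta$, and $\alpha=\beta=1$ is recommended there. Under uniform refinement, $h_T/h$ is a step function that does not depend on the level. Theorem 5.3 therefore applies for all $\alpha\ge0$ and $\beta\ge1$. On all three domains the stress converges, the estimators stay bounded away from zero, and the designs do not form a maximizing sequence.

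With exact integration, the decay under uniform refinement in [4, Figures 6.13 and 6.14] thus cannot persist. The same holds for the L-shaped example of [4, Figure 6.15], where the materials appear to meet along a curve: by Theorem 4.2, the microstructure zone has positive area on this domain for every $s>0$. Our lower bounds are not explicit and deteriorate with the area of that zone, which is small in the reported experiments. The plateau may therefore become visible only on very fine meshes.

Asymptotically optimal designs require more regularization. On the square and the octagon, Theorems 5.2 and 5.5 give $e_J\lesssim h^{2/3}$ for the constant choice $\varepsilon=h^{2/3}$.

### 6.2. Adaptive refinement

By Theorem 5.1, uniform refinement with $\varepsilon\lesssim h$ attains $e_D\approx N^{-1/2}$, even on the L-shaped domain. No shape-regular adaptive mesh improves this rate. By Theorem 5.7(a), the full bound (1.2) never decays faster than $N^{-1/4}$.

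It remains open whether $\eta$ alone can tend to zero on adaptive meshes that violate (M). For $\varepsilon=0$, Theorem 5.7 and Corollary 5.8 restrict how this could happen, but they do not exclude it. Adaptive meshes with $\varepsilon|_T=h_T$ are covered by Theorem 5.3 only when they satisfy its hypotheses. Finally, the one-point quadrature of [6] does not see the variation (3.1) inside a triangle, so our estimator bounds do not apply to that method.
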